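\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\plc}{\mathit{PS}^{\mathit{cwa}}}
\newcommand{\eplc}{\mathit{PS}^{+}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\vc}{\mathit{vc}}
\newcommand{\invc}{\mathit{invc}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ra}{\Rightarrow}

\title{Encoding-independent resolution lower bounds for answer-set
programming on unordered data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We prove lower bounds for answer-set solving that hold for every program
encoding a given problem. They apply when the objects of the input carry no
order and the solver reasons by resolution, helped by propagators that are
invariant under counting logic with boundedly many variables. Search
heuristics are unrestricted. We show that if counting logic with
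$\Omega(n)$ variables cannot distinguish a no-instance with $n$ objects from
some yes-instance, then every fixed program needs refutations of size
$2^{\Omega(n)}$ on it. Nothing is assumed about the size of the grounding or
the structure of the instance. The constant in the exponent depends on the
program. For vertex cover, the bound holds for all programs in the logic
$\eplc$ of East and Truszczy\'nski, even with parity atoms and Gaussian
elimination. We also show that, on unordered data, remodeling cannot replace
cardinality atoms. On some graphs a three-clause program for vertex cover has
refutations of quadratic size, while every program without cardinality atoms
needs resolution refutations of size $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}

In answer-set programming a problem is described once, by a program with
variables, and each instance is supplied as a set of facts. A grounder
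combines the two into a propositional theory, and a solver searches for a
model \cite{mt99,nie99}. East and Truszczy\'nski \cite{et01} based such a
system on classical clauses. Their logic $\plc$ expresses exactly the NP
search problems. So does its extension $\eplc$, whose cardinality atoms are
handled directly by the solver.

Equal expressive power did not give equal performance. In their experiments
on vertex cover, a three-clause $\eplc$ program was solved in seconds, while a
satisfiability solver timed out on a $\plc$ program. They cautioned that such
comparisons are hard to interpret, since a problem has many encodings, and
asked how systems built on different formalisms should be compared. They also
suggested parity atoms as a further extension. Two questions lie behind these
remarks. Can a better program make up for a missing language construct? Can
any program at all avoid exponential search?

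The classical lower bounds for resolution \cite{hak85,bw01} do not answer these
questions, because each concerns one encoding. Another program may introduce
auxiliary predicates, add redundant constraints, or guess an order of the
input and simulate a polynomial-time algorithm along it.

We prove lower bounds that hold for all programs, under two assumptions.
First, the objects of the input, such as vertices, are symbolic constants that
can be compared only for equality. Integers and arithmetic remain available.
Without this assumption, our bound for vertex cover would imply
$\mathrm{P}\neq\mathrm{NP}$. Second, the solver combines the conclusions of
its propagators by resolution, as backtracking and clause learning do. The
propagators must be invariant under a logic with counting, which is true of
those for clauses, cardinality atoms and unfounded sets. Branching, learning
and restarts need not respect any symmetry.

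Our main theorem turns a linear lower bound on the number of variables needed
to define a problem in counting logic into a $2^{\Omega(n)}$ lower bound for
every program, where $n$ is the number of objects. For vertex cover we then
answer both questions negatively in this setting. No $\plc$ program matches the
three-clause $\eplc$ program, and no $\eplc$ program avoids exponential search,
even with parity atoms and Gaussian elimination.

The closest earlier work is by Gr\"adel, Grohe, Pago and Pakusa \cite{ggpp19}.
They characterize bounded-width resolution and bounded-degree polynomial
calculus by fixed-point logics, and obtain degree lower bounds for all
definable encodings. As they observe, exponential \emph{size} bounds do not
readily follow when an encoding has more than linearly many propositional
variables. One binary predicate already gives $n^2$ of them. We remove this
obstacle for resolution. Tor\'an and W\"orz \cite{tw22} prove a size bound
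$\exp(\Omega(k^2/n))$ for the standard graph-isomorphism formula, where $k$ is
the number of first-order variables needed to distinguish the graphs. Their
dependence on $k$ is better than ours, but the bound concerns one encoding and
graphs with color classes of constant size. Atserias, Dawar and Ochremiak
\cite{ado19} derive size bounds from counting logic for circuits and linear
programs that are themselves symmetric. Recently, size bounds were proved for
resolution over parities \cite{bra26} and, through a relation between degree
and size, over polynomials \cite{pan26}. Those inference rules are stronger
than ours, and our proofs do not use that work.

Section \ref{defs} defines the model of a solver, and Section \ref{main} states
the main theorem. Sections \ref{card} and \ref{par} deal with cardinality
atoms and parity atoms. Section \ref{concl} discusses the scope of the
results. The appendix contains the proofs of the theorems.

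\section{Programs, checkers and refutations}
\label{defs}

A theory is a pair $(D,P)$ \cite{et01}. The \emph{data set} $D$ is a finite set
of ground atoms over \emph{data predicates}, and data atoms outside $D$ are
false. The \emph{program} $P$ is a finite set of universally quantified
clauses. They may also use \emph{program predicates}, equality and predefined
arithmetic. In $\plc$, the members of a clause are atoms and, in the
consequent, existentially quantified atoms. Grounding substitutes constants
of the theory for variables, expands existential atoms into disjunctions, and
evaluates data atoms and predefined atoms. After deleting true clauses and
false literals we get a CNF theory $\gr(D,P)$.

The logic $\eplc$ adds cardinality atoms. We allow, more generally,
\emph{aggregates} $Z\{p(t):\psi\}$. Here $Z$ is a set of natural numbers, $p$ is
a program predicate, some variables of $t$ are declared \emph{local}, and $\psi$
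is an optional data atom. The atoms of a ground aggregate are the instances
of $p(t)$ given by those values of the local variables that satisfy $\psi$.
The aggregate is true if the number of its true atoms is in $Z$. Intervals
give cardinality atoms and existential atoms, and their endpoints may be read
from the data. The sets of even and of odd numbers give \emph{parity atoms}.

Integers and constants that occur in the program are \emph{named}. All other
constants are \emph{points}. As in \cite{et01}, an atom that applies arithmetic
to a point is false, so equality is the only predefined relation on points. We
view $D$ as a relational structure on its set $V$ of points. It has one
relation for each data predicate and each way of filling some of the argument
places with named constants. We compare two data sets only if they have the
same named constants. A \emph{problem} consists of yes-instances and
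no-instances, both closed under renaming points. A program \emph{decides} it
if, among the instances, $(D,P)$ has a model exactly for the yes-instances.

For example, let $G$ be a graph whose $n$ vertices are points. The data set
$D_\vc(G,\kappa)$ consists of $\mathit{vtx}(v)$ for all vertices,
$\mathit{edge}(v,w)$ for all adjacent pairs, $\mathit{size}(\kappa)$, and
$\mathit{pos}(1),\ldots,\mathit{pos}(n)$. It is a yes-instance of \emph{vertex
cover} if $G$ has a vertex cover with at most $\kappa$ vertices. The following
program $P'_\vc$ from \cite{et01} decides this problem. The underscore is a
local variable.
\begin{quote}
VC1: $\invc(X)\Ra\mathit{vtx}(X)$\\
VC2: $[0,\kappa]\{\invc(\_)\}$\\
VC3: $\mathit{edge}(X,Y)\Ra\invc(X)\vee\invc(Y)$.
\end{quote}

Let $C^k$ be first-order logic with $k$ variables and the quantifiers ``there
are at least $i$''. We write $D\equiv^k D'$ if $D$ and $D'$ satisfy the same
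sentences of $C^k$.

We will treat a program, its grounder and the propagators as one object. Fix a
set of \emph{solver predicates}. A \emph{state} over $D$ is a consistent set
$\alpha$ of ground literals built of these predicates and the constants of the
theory. It is \emph{total} if it gives a value to every such atom. We form the
structure $(D,\alpha)$ by recording the positive and the negative literals of
$\alpha$ as additional data. A \emph{checker} for a problem rejects some of the
pairs $(D,\alpha)$, subject to three conditions.
\begin{description}
\item[C1:] If $(D,\alpha)$ is rejected and $\alpha\subseteq\beta$, then
$(D,\beta)$ is rejected.
\item[C2:] If $(D,\alpha)\equiv^s(D',\alpha')$, then both pairs are rejected or
neither is.
\item[C3:] Every yes-instance has a total state that is not rejected.
\end{description}
We call $s$ the \emph{width} of the checker. The checker has \emph{rank} $r$ if
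all data and solver predicates have arity at most $r$. We assume $1\le r\le s$.
The checker need not be computable, and $s$ may depend on the number of points.

A \emph{resolution refutation} is a sequence of clauses that ends with the
empty clause. Each clause is an \emph{initial} clause, a superset of an earlier
clause, or the resolvent of two earlier clauses. The \emph{size} is the number
of clauses. For a checker $T$, a \emph{$T$-refutation of $D$} may use as initial
any clause $C$ such that $T$ rejects $(D,\neg C)$. Here $\neg C$ is the state
consisting of the complements of the literals of $C$.

Every program $P$ that decides a problem has a standard checker $T_P$. Its
solver predicates are the program predicates and one predicate for each
occurrence of an aggregate, with the non-local variables as arguments. It
rejects a state that falsifies a ground clause. It also rejects a state that
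gives a ground aggregate a value that is impossible given the values of its
atoms. Both tests count tuples with quantifier-free properties. Hence, if $r$
bounds the arities and the number of variables in a clause, local ones
included, then $T_P$ has rank $r$ and width $r$. A model, together with the
values of the aggregates in it, gives the state required by (C3).

When a solver propagates a literal from a clause or an aggregate, the reason
for that step is an initial clause for $T_P$. Backtracking, lookahead and
conflict analysis combine such reasons by resolution \cite{bks04}. Thus, a run
of such a solver on a no-instance yields a $T_P$-refutation of size polynomial
in the running time, whatever the heuristics.

Stronger checkers are covered as well, since every test definable in
fixed-point logic with counting satisfies (C2) for a constant $s$ \cite{ott97}.
An example is the test, for a fixed normal logic program, whether a true atom
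lies in an unfounded set. So the model also applies to solvers for stable
models, again for programs that do not order the points.

\section{The cost of refuting an instance}
\label{main}

The following theorem is our main result. We prove it in the appendix.

\begin{theorem}
\label{t-main}
Let $T$ be a checker of rank $r$ and width $s$ for a problem. Let $D$ be a
no-instance with $n$ points such that $D\equiv^k D'$ for some yes-instance $D'$,
where $4s\le k\le n$. Then every $T$-refutation of $D$ has size at least
$2^{\lfloor\varepsilon n\rfloor}$, where
\[
\varepsilon=\Bigl(\frac{k}{9rn}\Bigr)^{80r^2}.
\]
\end{theorem}

The bound does not depend on the number of ground atoms or clauses. For fixed
$r$ and $k=\Omega(n)$ it is $2^{\Omega(n)}$. We did not try to optimize the
constants.

The proof pulls a model for $D'$ back to $D$ along partial isomorphisms. We
first show that, after a small fraction of the points is fixed, every huge
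class of indistinguishable points consists of small cells that can be permuted
freely. This lets us assume that each point has few possible images. We then
fix the images of a random set of points. After that, each clause of a short
refutation that is forced to be false can be forced by few further points.
This allows us to follow false clauses from the empty clause to an initial
one, contrary to (C1)--(C3).

The \emph{counting width} $\nu(n)$ of a problem \cite{dw16} is, for our purposes,
the least $k\ge1$ such that no yes-instance with $n$ points is
$\equiv^k$-equivalent to a no-instance. It determines exactly when
subexponential refutations are possible.

\begin{corollary}
For a problem with data predicates of bounded arity, the following are
equivalent.
\begin{enumerate}
\item There is a checker of bounded rank and width $o(n)$ under which all
no-instances have refutations of size $2^{o(n)}$.
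\item There is a checker of bounded rank and width $o(n)$ that rejects the empty
state of every no-instance.
\item The counting width of the problem is $o(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (3) holds, the checker that rejects exactly the states of no-instances has
width $\max\{\nu(n),r\}$, which gives (2). Clearly, (2) implies (1). If (3)
fails, then $\nu(n)>\delta n$ for some $\delta\in(0,1)$ and infinitely many $n$.
Theorem \ref{t-main} with $k=\lfloor\delta n\rfloor$ shows that (1) fails. \qed
\end{proof}

For instance, Hamiltonicity and 3-colorability do not have counting width $o(n)$
(see \cite{ado19}). So every program $P$ that decides one of them on unordered
graphs needs $T_P$-refutations of size $2^{\Omega(n)}$ for infinitely many $n$.

\section{Removing cardinality atoms --- the logic $\plc$}
\label{card}

A checker can count, so Theorem \ref{t-main} does not separate $\plc$ from
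$\eplc$. Its method does. Let $G_N$ consist of a clique on $N+1$ vertices and
$N$ isolated vertices. Then $D_N=D_\vc(G_N,N-1)$ is a no-instance with $n=2N+1$
points.

\begin{theorem}
\label{t-card}
The instance $D_N$ has a $T_{P'_\vc}$-refutation of size $O(n^2)$. For every
$\plc$ program $P$ that decides vertex cover on unordered graphs there is
$\varepsilon>0$ such that, for all large $N$, every resolution refutation of
$\gr(D_N,P)$ has size at least $2^{\varepsilon n}$.
\end{theorem}

Thus, in the worst case, no $\plc$ program closes the gap observed in
\cite{et01}. The theorem is consistent with the known compact translations of
ground cardinality constraints into CNF, such as sequential counters
\cite{sin05}. These choose an order of the atoms. A $\plc$ program can only
guess an order, and a refutation must then deal with every guess.

\section{Computing with parity atoms}
\label{par}

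The checker $T_P$ examines one aggregate at a time. With parity atoms a solver
can do more. Regard the ground atoms and aggregates as unknowns over
$\mathrm{GF}(2)$. Each ground parity atom $z$ with atoms $x_1,\ldots,x_j$ gives
the equation $z=\sum x_i$ (odd) or $z=1+\sum x_i$ (even). Each literal of a state
fixes one unknown. A \emph{$T_P$-refutation with Gaussian elimination} may also
use as initial any clause $C$ for which this system, for the state $\neg C$, has
no solution.

We use a variant of the graphs of Cai, F\"urer and Immerman \cite{cfi92}. There
is $\eta\in(0,1)$ such that, for infinitely many $m$, some connected cubic graph
$H$ on $m$ vertices has the following property: deleting at most $\eta m$
vertices always leaves a \emph{giant} component, with more than $m/2$ vertices.
Any family of cubic expanders \cite{hlw06} will do. Indeed, if all components
have at most $m/2$ vertices, then $\Omega(m)$ edges leave them, and these edges
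end in deleted vertices.

Orient the edges of $H$ and let $p\in\{2,3\}$. The \emph{divergence} at $u$ of a
function from edges to $\mathbb{Z}_p$ is the sum of its values on the edges
leaving $u$ minus the sum on the edges entering $u$. Given a \emph{charge}
$c\colon V(H)\to\mathbb{Z}_p$, we define a graph $F_{p,c}$. Its vertices are the
pairs $(u,f)$, where $f$ is defined on the three edges at $u$ and has divergence
$c(u)$ there. The $p^2$ pairs with first entry $u$ form the \emph{cloud} of $u$.
Two pairs are adjacent if their functions differ on an edge where both are
defined. We write $F_p$ for the graph with charge 1 at a fixed vertex $u_0$ and
0 elsewhere, and $F'_p$ for the graph with charge 0 everywhere.

These graphs have $n=p^2m$ vertices and degree at most 26. Clouds are cliques,
so an independent set of size $m$ amounts to a function on all edges of $H$ with
divergence $c$. Divergences sum to 0. Hence $F'_p$ has a vertex cover of size
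$n-m$ and $F_p$ does not.

\begin{theorem}
\label{t-vc}
For every $\eplc$ program $P$, possibly with parity atoms, that decides vertex
cover on unordered graphs there is $\varepsilon>0$ such that, for all large $m$ as
above, every $T_P$-refutation of $D_\vc(F_3,n-m)$ with Gaussian elimination has
size at least $2^{\varepsilon n}$.
\end{theorem}

The bound is optimal up to the value of $\varepsilon$, since branching on the
atoms $\invc(v)$ of $P'_\vc$ gives refutations of size $2^{O(n)}$.

On other problems Gaussian elimination gives a gain that no remodeling can
match. Name the vertices and edges of $H$ by integers, and describe $F_2$ and
$F'_2$ by three data predicates. The atom $\mathit{node}(u)$ lists the vertices
of $H$, and $\mathit{cloud}(u,x)$ says that $x$ is in the cloud of $u$. The atom
$\mathit{same}(e,y,x)$ says that the functions of $y$ and $x$ are both defined on
$e$ and agree there. Let $P_\oplus$ be the following program, with $X$ local:
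\begin{quote}
Par1: $\mathit{node}(U)\Ra\mathrm{odd}\{\mathit{ch}(X):\mathit{cloud}(U,X)\}$\\
Par2: $\mathrm{even}\{\mathit{ch}(X):\mathit{same}(E,Y,X)\}$.
\end{quote}

\begin{proposition}
\label{p-par}
The data set of $F_2$ has a $T_{P_\oplus}$-refutation with Gaussian elimination
of size $O(n)$. For every $\eplc$ program $P$ that has models for the same data
sets as $P_\oplus$, its $T_P$-refutations without Gaussian elimination have size
$2^{\Omega(n)}$.
\end{proposition}

\section{Conclusions}
\label{concl}

Two programming systems can be compared by letting each use its best program.
On unordered data this comparison can be carried out without complexity
assumptions. Cardinality atoms give an exponential gain over $\plc$, and parity
atoms with Gaussian elimination give another. Vertex cover needs exponential
refutations in all three systems.

The restriction to unordered data will be hard to remove. On ordered data,
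Horn programs express every polynomial-time property \cite{gra92}. If
$\mathrm{P}=\mathrm{NP}$, some program for vertex cover on numbered vertices is
therefore refuted by unit propagation on every no-instance.

Our results also do not cover solvers that learn linear inequalities, add
symmetry-breaking constraints, or define new atoms depending on unboundedly
many points. We leave open whether bounds for all programs hold for cutting
planes, and whether the dependence on $k/n$ in Theorem \ref{t-main} can be
improved substantially.

\section*{Appendix}

We begin with a lemma shared by all three theorems. Its $r$ rounds of hitting
sets follow the switching lemma of Segerlind, Buss and Impagliazzo
\cite{sbi04}, and its last step is the adversary argument of Atserias and Dalmau
\cite{ad08}.

Let $D$ and $D'$ have point sets $V$ and $V'$, with $|V|=n$, and let $M$ be a
total state over $D'$. The \emph{support} of a ground literal is the set of its
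points. We assume that supports have at most $r$ elements. Fix
$\Gamma\subseteq V\times V'$ with $|\Gamma|\le qn$. A \emph{map} is a partial
injection contained in $\Gamma$. Maps act on literals, fixing the named
constants. A \emph{term} of a clause $C$ over $D$ is a map $\tau$ such that, for
some $\ell\in C$, the domain of $\tau$ is the support of $\ell$ and
$\tau(\ell)\in M$.

A \emph{$w$-strategy} is a pair $(\cG,\rho)$, where $\cG$ is a family of maps closed
under subsets and $\rho\in\cG$. We require that each $\pi\in\cG$ with
$\rho\subseteq\pi$ and $|\pi|+1\le|\rho|+w$ can be extended within $\cG$ to any
given point of $V$. A term $\tau$ is \emph{alive} at $\pi$ if $\pi\cup\tau\in\cG$. A
map $\pi\in\cG$ \emph{kills} $C$ if no term of $C$ is alive at $\pi$. In that case
every extension of $\pi$ in $\cG$ kills $C$ and contains no term of $C$.

Let $\sigma$ be a map. The triple $(C,\sigma,h)$ is \emph{bad} for the strategy if
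\begin{description}
\item[B1:] $\rho\cup\sigma$ is in $\cG$ and contains no term of $C$, and
\item[B2:] no set of at most $h$ points of $V\setminus\dom\sigma$ meets the domains
of all terms of $C$ that are alive at $\rho\cup\sigma$.
\end{description}

\begin{lemma}
\label{l-walk}
Let $0<w\le n$ and $x\ge\max\{64,r,q,n/w\}$. Suppose that a random experiment
yields a $w$-strategy with probability at least $1/2$. Suppose also that, whenever
$x\max\{1,|\sigma|\}\le h\le w$, it yields a strategy for which $(C,\sigma,h)$ is
bad with probability at most $\exp(-h/x)$. Put $h_0=w/(4x^{3r})$. Then for every
resolution refutation of size at most $2^{h_0}$ there are an outcome $(\cG,\rho)$
and a map $\pi\in\cG$, with $\rho\subseteq\pi$ and $|\pi|\le|\rho|+w/4$, that kills
an initial clause.
\end{lemma}
\begin{proof}
If $h_0<1$, the empty clause is initial and $\rho$ kills it. Assume $h_0\ge1$ and
put $h_j=h_0x^{3j}$, so that $h_r=w/4$. For $j<r$, the number of maps of size at
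most $h_j$ is at most
\[
(3qn/h_j)^{h_j}\le(12x^{3r+2})^{h_j}\le x^{(3r+3)h_j}\le\exp(x^2h_j/4).
\]
The last step uses $r\le x$ and $x\ge64$. For each such map $\sigma$, the triple
$(C,\sigma,h_{j+1}/2)$ is bad with probability at most $\exp(-x^2h_j/2)$. Summing
over these maps, all $j<r$ and all clauses of the refutation gives at most
$2^{h_0}r\exp(-x^2h_0/4)<1/2$. Fix a strategy for which none of these triples is
bad.

We claim that if a clause $C$ of the refutation is killed by some
$\pi\supseteq\rho$ with $|\pi|\le|\rho|+w/2$, then it is killed by an extension of
$\rho$ of size at most $|\rho|+w/4$. We construct maps
$\sigma_j\subseteq\pi_j\in\cG$, with $\pi_j=\pi\cup\sigma_j$ and $|\sigma_j|\le h_j$,
starting from $\sigma_0=\emptyset$. Since $\pi_j$ kills $C$, the map
$\rho\cup\sigma_j$ satisfies (B1). Hence some set $U_j$ of at most $h_{j+1}/2$
points outside $\dom\sigma_j$ meets the domain of every term alive at
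$\rho\cup\sigma_j$. Extend $\pi_j$ to $U_j$, obtaining $\pi_{j+1}$, and add the
restriction of $\pi_{j+1}$ to $U_j$ to $\sigma_j$, obtaining $\sigma_{j+1}$. These
extensions exist, as all sizes are at most $|\rho|+3w/4$.

A term alive at $\rho\cup\sigma_r$ is alive at every $\rho\cup\sigma_j$. Its domain
has at most $r$ points and meets the $r$ disjoint sets $U_j$, so it lies in
$\dom\sigma_r$. The term is then contained in $\pi_r$, which is impossible. Thus
$\rho\cup\sigma_r$ kills $C$, and the claim follows.

We now walk backwards from the empty clause, which $\rho$ kills. We maintain an
extension $\pi$ of $\rho$, of size at most $|\rho|+w/4$, that kills the current
clause. If this clause is a superset of an earlier one, we move there. If it is
a resolvent, we extend $\pi$ to the support of the atom resolved upon, adding at
most $r\le w/4$ points. One of the two literals on this atom is then mapped
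outside $M$, and the premise containing it is killed. We move to that premise
and apply the claim. The walk ends at an initial clause. \qed
\end{proof}

Suppose now that $D\equiv^k D'$. The \emph{type} $\tp(\bar a)$ of a tuple of at most
$k$ points of either structure is the set of $C^k$ formulas that it satisfies. The
type of $\bar a$ \emph{over} $\bar c$ is $\tp(\bar c\bar a)$. We use three standard
facts \cite{cfi92,hel96,ott97}. In the first two, all tuples have length at most $k$.
\begin{description}
\item[T1:] Tuples of equal type are related by a partial isomorphism. They keep
equal types if the same coordinates are permuted, repeated or deleted in both.
\item[T2:] If $\tp(\bar c)=\tp(\bar c')$, then every type has equally many
realizations over $\bar c$ and over $\bar c'$, each counted in its own structure.
\item[T3:] Two structures are $\equiv^s$-equivalent if there is a nonempty family
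of partial isomorphisms between them, closed under subsets, with the following
property. For each member $\pi$ with $|\pi|<s$ there is a bijection $f$ between
the universes such that $\pi\cup\{(a,f(a))\}$ is a member for every $a$.
\end{description}

A partial injection $\bar a\mapsto\bar b$ from $V$ to $V'$, of size at most $k$, is
\emph{good} if $\tp(\bar a)=\tp(\bar b)$. By (T2), the number of good extensions of
a good map to a given larger domain of size at most $k$ is positive and depends
only on the two domains. So the uniform distributions on good maps have
consistent marginals, a fact familiar from the connection between counting
logic and linear programming \cite{am13}.

A \emph{coloring} adds to a structure unary relations that partition its points.

\begin{lemma}
\label{l-random}
Let $D\equiv^k D'$ be colored structures with $n\ge k$ points and color classes of
size at most $q$, and let $M$ be a total state over $D'$. Let $\cG$ be the family
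of good maps. Every resolution refutation over $D$ of size at most $2^{h_0}$, where
$h_0=\frac{k}{16}\bigl(\frac{k}{8qn}\bigr)^{6r^2}$, has an initial clause that is
killed by a good map of size at most $k/2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of the pairs of equal color. Put $w=k/4$, $y=8qn/k$ and
$x=y^{2r}$. Since $y\ge8$, the number $x$ is as Lemma \ref{l-walk} requires, and
$x\ge2ry^r$. Choose $A\subseteq V$ by including each point independently with
probability $k/(8n)$. By Markov's inequality, $|A|\le k/4$ with probability at
least $1/2$. In that case choose $\rho$ uniformly among the good maps with domain
$A$. Then $(\cG,\rho)$ is a $w$-strategy.

It remains to bound the probability that a triple $(C,\sigma,h)$ as in Lemma
\ref{l-walk} is bad. We may assume that $\sigma$ is good. Fix $A$ with $|A|\le k/4$
and condition on $\rho\cup\sigma$ being good, which is necessary for badness. Then
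$\rho\cup\sigma$ is uniform in the set $X_A$ of good extensions of $\sigma$ to
$A\cup\dom\sigma$. So it suffices to bound the probability that $|A|\le k/4$ and a
uniform element $\rho^*$ of $X_A$ satisfies (B1) and (B2) in place of
$\rho\cup\sigma$.

We generate $A$ and $\rho^*$ gradually. Start with $\pi=\sigma$ and $U=\emptyset$, and
perform the following step at most $t=\lfloor h/r\rfloor$ times. Take the first
term $\tau$ of $C$ that is alive at $\pi$ and whose domain avoids $U$, and stop if
there is none. Put $B=\dom\tau\setminus\dom\sigma$, reveal $A\cap B$, and add $B$ to
$U$. If $B\subseteq A$, replace $\pi$ by a uniform good extension to $B$. The step
\emph{succeeds} if now $\tau\subseteq\pi$. After the last step reveal the rest of
$A$. If $|A|\le k/4$, let $\rho^*$ be a uniform good extension of $\pi$ to
$A\cup\dom\sigma$. All these maps have size at most $k/2$.

For fixed $A$, an element of $X_A$ determines the whole run. Its probability is
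the product of the reciprocals of the numbers of extensions along a chain of
domains. By (T2), this product is $1/|X_A|$ for every chain. Thus $\rho^*$ has the
required distribution.

In each step, membership in $A$ has not yet been revealed for any point of $B$.
So $B\subseteq A$ with conditional probability at least $(k/(8n))^r$. The map
$\pi\cup\tau$ is one of at most $q^r$ good extensions of $\pi$ to $B$. Hence each
step succeeds with conditional probability at least $y^{-r}$. If a step
succeeds, (B1) fails. If we stop for lack of a term, then $U$ meets the domain of
every term alive at $\rho^*$, and (B2) fails. The probability in question is
therefore at most
\[
(1-y^{-r})^t\le\exp\bigl(-h/(2ry^r)\bigr)\le\exp(-h/x).
\]
Lemma \ref{l-walk} now gives the assertion. \qed
\end{proof}

\begin{lemma}
\label{l-check}
Suppose that $D\equiv^k D'$ holds after some relations are added to both
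structures, and take types and good maps with respect to these expansions. Let
$T$ be a checker of width $s\le k/2$ that does not reject the total state $M$ over
$D'$. If a good map of size at most $k/2$ kills $C$, then $T$ does not reject
$(D,\neg C)$.
\end{lemma}
\begin{proof}
Let the map be $\pi\colon\bar u\mapsto\bar u'$. Write a literal as $\ell(\bar a)$,
displaying only its points. Let $\alpha$ consist of the literals $\ell(\bar a)$ over
$D$ such that $\ell(\bar b)\in M$ for all $\bar b$ with
$\tp(\bar u'\bar b)=\tp(\bar u\bar a)$. Such a tuple $\bar b$ exists by (T2), so
$\alpha$ is consistent. Define $\alpha'$ over $D'$ in the same way, with $\bar u'$ in
place of $\bar u$. Then $\alpha'\subseteq M$, so $(D',\alpha')$ is not rejected.

Membership in $\alpha$ and in $\alpha'$ is given by the same condition on types.
Hence the maps $\tau$ of size at most $s$ for which $\pi\cup\tau$ is good are partial
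isomorphisms from $(D,\alpha)$ to $(D',\alpha')$. By (T2), they satisfy the
condition of (T3). By (C2), $(D,\alpha)$ is not rejected. Finally,
$\neg C\subseteq\alpha$ because $\pi$ kills $C$, and (C1) applies. \qed
\end{proof}

The next lemma removes the bound on color classes, for relations of any arity.
Fixing few points to simplify the classes of a graph is an idea of Zemlyachenko
(see \cite{bab81}), used for counting logic in \cite{ss25}. The exchange argument
imitates the theory of strongly minimal sets \cite{bl71}.

\begin{lemma}
\label{l-color}
Let $D\equiv^k D'$ have $n\ge k$ points and relations of arity at most $r$. Put
$g=\lceil4n/k\rceil$ and assume $k\ge16g^3r$. Then $D$ and $D'$ have colorings, with
classes of size at most $192g^{12}r^3$, under which they are
$\equiv^{\lceil k/2\rceil}$-equivalent.
\end{lemma}
\begin{proof}
Put $L=4g^3r$ and $d=gL$. Then $g\ge4$, $L\le k/4$, and the claimed bound is $3d^3$.

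\smallskip\noindent
\emph{Step 1: fixing a base.} A tuple $\bar u$ partitions $V$ according to the type
over $\bar u$. Let $\Phi(\bar u)$ be the sum of $\min\{|K|,d\}$ over the classes $K$.
Starting with the empty tuple, append to $\bar u$ a tuple $\bar c$, with
$1\le|\bar c|\le L$, as long as one can be found that raises $\Phi$ by at least
$g|\bar c|$. Since $\Phi\le n$, we always have $|\bar u|\le n/g\le k/4$. When the
process ends, choose $\bar u'$ in $D'$ of the same type.

From now on all types are taken over $\bar u$ or $\bar u'$, and a \emph{class} is the
set of points of one type in one structure. The tuples below have length at most
$3k/4$, so (T1) and (T2) apply. In particular, the stopping condition holds in
$D'$ too. Let $N(\bar a/\bar c)$ be the number of tuples with the type of $\bar a$ over
$\bar c$, and let $N(a)$ be the size of the class of $a$. By (T2),
\begin{equation}
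\label{chain}
N(a/\bar c)\,N(b/\bar ca)=N(ab/\bar c)=N(b/\bar c)\,N(a/\bar cb).
\end{equation}
A class, and each of its points, is \emph{large} if the class has at least $2d^2$
points, and \emph{huge} if it has at least $3d^3$.

Let $1\le|\bar c|\le L$. Splitting the classes by type over $\bar c$ raises $\Phi$ by
less than $g|\bar c|\le d$, and no class contributes a negative amount. A large class
$K$ split into parts smaller than $d$ would contribute $|K|-d\ge d$. So $K$ has a
\emph{main} part with at least $d$ points, its other parts are smaller than $d$, and
it contributes their total size. Let $E(\bar c)$ be the set of large points outside
the main parts. Then $|E(\bar c)|<g|\bar c|\le d$. For the empty tuple, $E$ is empty.
For a large point $a$ we have
\begin{equation}
\label{gap}
N(a/\bar c)<d\ \mbox{ if }a\in E(\bar c),\qquad
N(a/\bar c)>N(a)-d\ge d^2\ \mbox{ otherwise.}
\end{equation}
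Adding points to $\bar c$ can only enlarge $E(\bar c)$.

\smallskip\noindent
\emph{Step 2: cells.} Let $|\bar c|<L$ and $a\in E(\bar cb)$. We claim the following.
\begin{description}
\item[E1:] If $b\in E(\bar c)$, then $a\in E(\bar c)$.
\item[E2:] If $a$ is huge and $b$ is not large, then $a\in E(\bar c)$.
\item[E3:] If $b$ is large and $a\notin E(\bar c)$, then $b\in E(\bar ca)$.
\end{description}
By (\ref{chain}), $N(a/\bar c)<dN(b/\bar c)$. This is less than $d^2$ in (E1), and less
than $2d^3\le N(a)-d$ in (E2). In (E3), equation (\ref{chain}) gives
$N(b/\bar ca)<N(b)/d\le N(b)-d$. In each case (\ref{gap}) yields the claim.

By (E1) and (E3), the relation $a\in E(b)$ is an equivalence on large points. We call
its equivalence classes \emph{cells}. Each cell has fewer than $g$ points.

\smallskip\noindent
\emph{Step 3: if $v$ is huge, $|\bar c|\le L/2$ and $v\in E(\bar c)$, then $\bar c$ meets
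the cell of $v$.} We may assume that no proper subtuple of $\bar c$ has $v$ in its set
$E$. By (E2), all points of $\bar c$ are large. It suffices to show that $|\bar c|=1$.

Suppose that $\bar c=\bar zab$. By minimality, $v$ is in neither $E(\bar za)$ nor
$E(\bar zb)$. So (E1) gives $b\notin E(\bar za)$ and $a\notin E(\bar zb)$, and (E3) gives
\begin{equation}
\label{exch}
b\in E(\bar zav),\qquad a\in E(\bar zbv).
\end{equation}
Put $t=L/4$. Choose $a_1,\ldots,a_t$ in the class of $a$ and then $b_1,\ldots,b_t$ in the
class of $b$, each in the main part over $\bar z$ and the points chosen before it.
Every pair $a_ib_j$ has the type of $ab$ over $\bar z$. Hence there are points $v_{ij}$
with $\tp(\bar za_ib_jv_{ij})=\tp(\bar zabv)$.

These points are distinct. If $v_{ij}=v_{i'j'}$ and $j<j'$, then (\ref{exch}) and (E1)
give $b_{j'}\in E(\bar za_ia_{i'}b_j)$, contrary to the choice of $b_{j'}$. If
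$v_{ij}=v_{i'j}$ and $i<i'$, they give $a_{i'}\in E(\bar za_ib_j)$. Then (E3) gives
$b_j\in E(\bar za_ia_{i'})$, contrary to the choice of $b_j$.

All $t^2$ points lie in $E(\bar za_1\ldots a_tb_1\ldots b_t)$, and this tuple has length
at most $L$. Thus $t^2<d=4gt$. This is impossible, since $t=g^3r>4g$.

\smallskip\noindent
\emph{Step 4: any two cells that meet a huge class $K$ are exchanged by an automorphism
that fixes all other points.} In this step we consider only cells that meet $K$. There
are more than $L$ of them. Let $|\bar c|\le L/2$. By Step 3, any two cells that avoid
$\bar c$ contain points of $K$ with the same type over $\bar c$. By (T2), some bijection
between the two cells preserves the types of their enumerations over $\bar c$. Hence each
type over $\bar c$ is realized by equally many enumerations of either cell.

Start with $\bar c$ empty, and let $\theta$ be the type of an enumeration of a cell. A
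tuple $\bar z$ of length at most $g+r$ \emph{splits} $\theta$ if two realizations of
$\theta$ that avoid $\bar z$ have different types over $\bar c\bar z$. Both types are then
realized in every cell that avoids $\bar c\bar z$. One of them has at most half as many
realizations in such a cell as $\theta$. Replace $\theta$ by this type and $\bar c$ by
$\bar c\bar z$. A cell has fewer than $2^{g^2}$ enumerations, so there are fewer than $g^2$
replacements. Throughout, $|\bar c\bar z|\le g^2(g+r)\le L/2$. We end with a type $\theta$
that no tuple splits.

Let $\bar y_1$ and $\bar y_2$ realize $\theta$ in different cells. Let $\bar z$ consist of
at most $r$ points outside these cells, and let $\bar y_3$ realize $\theta$ in a third cell
that avoids $\bar z$. Since $\theta$ does not split,
\[
\tp(\bar y_1\bar y_2\bar z)=\tp(\bar y_1\bar y_3\bar z)
=\tp(\bar y_2\bar y_3\bar z)=\tp(\bar y_2\bar y_1\bar z).
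\]
All relations have arity at most $r$, so exchanging $\bar y_1$ and $\bar y_2$ is an
automorphism. This fact can be expressed with $2g+r$ variables, so it is part of
$\tp(\bar y_1\bar y_2)$. All pairs of points of $K$ in different cells have the same type.
By (T2), any two different cells have enumerations of type $\tp(\bar y_1\bar y_2)$. This
proves the assertion, and the argument applies to both structures.

\smallskip\noindent
\emph{Step 5: the coloring.} Call a cell \emph{free} if it contains a huge point. Two cells
are of the same \emph{kind} if they contain points of equal type. In that case they contain
equally many points of every type. So $D$ and $D'$ have equally many free cells of each
kind. Fix a bijection $\beta$ between their free cells that preserves kinds. For each free
cell $Y$, give the points of $Y$ and $\beta(Y)$ a color of their own. Color the remaining
points by their types. All color classes have fewer than $3d^3$ points.

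We apply (T3) to the maps $\bar a\mapsto\bar b$ of size at most $\lceil k/2\rceil$ that
preserve the colors and satisfy $\tp(\bar a)=\tp(\bar b)$. For such a map of smaller size,
it suffices to show that in each color every type has equally many realizations over
$\bar a$ and over $\bar b$.

The type of a point over $\bar a$ determines its color, unless the point is in a free cell
that avoids $\bar a$. So (T2) settles all other colors. Now fix a kind of free cell. The
bijection $\beta$ sends the cells of this kind that avoid $\bar a$ onto those that avoid
$\bar b$. The type of a point determines whether it lies in the union of these cells. By
(T2), each type has equally many realizations in the two unions. The automorphisms of Step
4 that exchange such cells fix the base and $\bar a$ (respectively, $\bar b$). Hence in each
structure these realizations are divided equally among the cells, and the numbers agree
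for $Y$ and $\beta(Y)$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{t-main}]
We may assume that $\varepsilon n\ge1$. Put $\delta=k/n$ and
$g=\lceil4/\delta\rceil\le5/\delta$. Then $k\ge\delta/\varepsilon\ge(9r/\delta)^{79}\ge16g^3r$.
Apply Lemma \ref{l-color}, and put $k'=\lceil k/2\rceil$ and $q=192g^{12}r^3$. We have
\[
\frac{k'}{8qn}\ge\frac{\delta^{13}}{3072\cdot5^{12}r^3}\ge
\Bigl(\frac{\delta}{9r}\Bigr)^{13},
\qquad
\frac{k'}{16}\Bigl(\frac{k'}{8qn}\Bigr)^{6r^2}\ge
\frac{\delta n}{32}\Bigl(\frac{\delta}{9r}\Bigr)^{78r^2}\ge\varepsilon n.
\]
Let $M$ be a total state over $D'$ given by (C3). By Lemma \ref{l-random}, applied to the
colored structures with $k'$ in place of $k$, a $T$-refutation of size at most
$2^{\varepsilon n}$ has an initial clause killed by a good map of size at most $k'/2$.
Since $s\le k'/2$, this contradicts Lemma \ref{l-check}. \qed
\end{proof}

We turn to Theorem \ref{t-card}. A weaker bound $2^{n^{\Omega(1)}}$ could be obtained by
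substitution from the bounded-depth lower bounds for the pigeonhole principle
\cite{kpw95,pbi93}. To get a linear exponent we combine Lemma \ref{l-walk} with a matching
game on an expander, of the kind used in \cite{bg03}.

\begin{proof}[of Theorem \ref{t-card}]
For each clique vertex $v$, (VC2) gives the clause saying that some other clique vertex is
outside the cover. Resolving it with $N$ instances of (VC3) yields $\invc(v)$. These unit
clauses contradict any one of the former clauses. The refutation has size $O(n^2)$.

For the lower bound, let $r$ bound the arities and the number of variables in a clause of
$P$, existential ones included. Constants below may depend on $r$. Let $G'_N$ consist of a
clique on $N$ vertices and $N+1$ isolated vertices. Then $D'=D_\vc(G'_N,N-1)$ is a
yes-instance. Let $M$ be the total state given by a model of $(D',P)$.

\smallskip\noindent
\emph{Blocks.} There are constants $\Delta$ and $\lambda\in(0,1)$ such that, for all large $m$,
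some bipartite graph $H_0$ with sides of sizes $m+1$ and $m$ and degree at most $\Delta$ has
the following property: every set $U$ of at most $\lambda m$ vertices on one side has at least
$2|U|$ neighbors. To obtain it, take a bounded-degree graph with two sides of size $m$ in
which such sets have at least $4|U|$ neighbors \cite{hlw06}, and add a vertex of degree two.

Take $m=\lfloor N/(r\Delta+1)\rfloor$. As $H_0$ has between $m$ and $\Delta m$ edges, we can give
its edges bounded integer weights $\mu_e\ge r$ with sum $N-m$. Let $H$ be the disjoint union of
$H_0$ and its mirror image, with the same weights. Give each vertex $u$ of $H$ a \emph{block} of
$1+\sum_{e\ni u}\mu_e$ points. The blocks on the two sides of $H_0$ have $N+1$ and $N$ points in
total, and we let them partition the cliques of $G_N$ and $G'_N$. The blocks of the mirror
image partition the two sets of isolated vertices. Let $\Gamma$ consist of the pairs whose
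blocks are adjacent in $H$. Then $|\Gamma|=O(n)$ and every map is a partial isomorphism.

Independently in each block, assign the points uniformly and bijectively to \emph{slots}.
There are slots $(e,1),\ldots,(e,\mu_e)$ for each incident edge $e$, and one spare slot. Let
$\rho$ match the two points that hold the same slot $(e,i)$. We identify the spare points with
the vertices of $H$. Call a matching of $H$ \emph{safe} if, for every set of at most $\lambda m$
vertices, it extends to a matching that covers this set. Let $\cG$ consist of the subsets of
the maps $\rho\cup\xi$ with $\xi$ safe. Put $w=\lambda m/(2\Delta)$.

\smallskip\noindent
\emph{Extensions.} Suppose that a matching $\xi$ is not safe. In a bipartite graph, a set of
vertices can be covered by a matching if its part on each side can (the Mendelsohn--Dulmage
theorem). So Hall's theorem gives a set $U$ of at most $\lambda m$ uncovered vertices on one
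side with fewer than $|U|$ uncovered neighbors. By expansion, $2|U|-|\xi|<|U|$, that is,
$|U|<|\xi|$. In particular, the empty matching is safe.

Now let $\xi$ be safe, let $|\xi|+1\le w$, and let $u$ be an uncovered vertex on either side.
Suppose that no matching $\xi\cup\{uv\}$ is safe, and take a set $U_v$ as above for each of
them. These sets and $u$ together have at most $1+\Delta w\le\lambda m$ vertices, so an extension
of $\xi$ covers them all. It contains some edge $uv$ and covers $U_v$, a contradiction. Thus
$(\cG,\rho)$ is a $w$-strategy. Within the same size limit, its maps can also be extended to
include any given point of $V'$ in their range.

\smallskip\noindent
\emph{Bad triples.} Fix $(C,\sigma,h)$. Among the nonempty sets $\tau\setminus\sigma$, where
$\tau$ is a term of $C$, choose a maximal family in which no two members use a common block.
Let $t$ be its size. Each member uses at most $2r$ blocks of bounded size, and all $\mu_e$ are at
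least $r$. So each member is contained in $\rho$ with probability at least a constant
$\gamma>0$, and these events are independent. Hence (B1) has probability at most
$\exp(-\gamma t)$.

Let $U$ consist of the points of $V\setminus\dom\sigma$ whose block is used by the family or is
adjacent to such a block. Then $|U|\le ct$ for a constant $c$. Assume (B1), and let $\tau$ be
alive at $\rho\cup\sigma$. Then $\tau\setminus\sigma$ is nonempty, so by maximality it contains a
pair $(a,b)$ with a point in a used block. Since $\sigma\cup\tau$ is a map, $a\notin\dom\sigma$,
and so $a\in U$. Thus the triple can be bad only if $ct>h$, and it is bad with probability at
most $\exp(-\gamma h/c)$. Therefore Lemma \ref{l-walk} applies with a constant $x$, and
$h_0=\Omega(n)$.

\smallskip\noindent
\emph{Initial clauses.} It remains to show that no $\pi\supseteq\rho$ in $\cG$ with
$|\pi|\le|\rho|+w/4$ kills a clause $C$ of $\gr(D_N,P)$. Extend $\pi$ to the points substituted
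for the universal variables of the clause that produced $C$. The model for $D'$ satisfies the
image of this instance. If it does so through an existential atom, extend $\pi$ so that its
range includes the points of a witness. For large $N$ there is room for these extensions. We
obtain a literal $\ell$ of the unsimplified ground clause whose image is true in the model. If
$\ell$ were a data literal or a predefined literal, it would be true in $D_N$, and the clause
would have been deleted. So $\ell\in C$, and $C$ has a term alive at $\pi$. \qed
\end{proof}

Finally, we consider the graphs of Section \ref{par}, and $H$ is again the cubic graph used
there. We add to $F_p$ and $F'_p$ the relations given by $\mathit{cloud}$ and $\mathit{same}$. We
also add, for each $u$ and each function $t$ on the edges at $u$ with divergence 0, the
\emph{translation} relation that links each $(u,f)$ to $(u,f+t)$.

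\begin{lemma}
\label{l-flow}
Let $k=\lfloor\eta m\rfloor$. The expanded structures satisfy $F_p\equiv^kF'_p$. Over a tuple of
length at most $k-2$, the number of points of any realized type is a power of $p$.
\end{lemma}
\begin{proof}
For a partial injection $\pi$ of size at most $k$, let $R$ be the set of vertices of $H$ whose
clouds meet $\dom\pi$. Let $1_z$ denote the unit charge at $z$. Consider those $\pi$ that have the
form $(v,f)\mapsto(v,f+\varphi)$, where $\varphi$ is a function on all edges with divergence
$1_z-1_{u_0}$ and $z$ is in the giant component of $H-R$. They are partial isomorphisms and
include the empty map. They are closed under subsets, since the giant component grows when $R$
shrinks.

Let $|\pi|<k$. For each vertex $v$, choose $z_v$ in the giant component of $H-(R\cup\{v\})$. Change
$\varphi$ along a path from $z$ to $z_v$ in $H-R$ to get a function $\varphi_v$ with divergence
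$1_{z_v}-1_{u_0}$. It agrees with $\varphi$ on the edges at $R$. Mapping the cloud of each $v$ by
adding $\varphi_v$ gives the bijection required by (T3).

If two points of a cloud have the same type over a tuple of length at most $k-2$, then by (T2)
and (T1) so do their images under any translation. The translations therefore permute the parts
into which the types divide the cloud. They act transitively on the cloud, so the parts have
equal size, which divides $p^2$. \qed
\end{proof}

The last argument averages over a set whose size is coprime to the modulus, an idea that Gr\"adel
and Pakusa \cite{gp19} used with automorphism groups.

\begin{proof}[of Theorem \ref{t-vc}]
Let $T_P$ have rank and width $r$. Let $M$ be the total state given by a model for
$D_\vc(F'_3,n-m)$ and the values of the aggregates in it. The clouds are color classes of size 9.
By Lemmas \ref{l-flow} and \ref{l-random}, there is $\varepsilon>0$ such that every refutation of size
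at most $2^{\varepsilon n}$ has an initial clause $C$ killed by a good map $\pi$ with $|\pi|\le k/2$.
For large $m$ we have $r\le k/2-2$. By Lemma \ref{l-check}, $T_P$ does not reject $\neg C$. We reach a
contradiction by solving the linear system for $\neg C$.

For a ground atom or aggregate $a$, let $e_\pi(a)$ be the fraction of the good extensions of $\pi$ to
the support of $a$ that send $a$ into $M$. By Lemma \ref{l-flow}, the number of these extensions is
odd. So $e_\pi(a)$ has a residue modulo 2, and we assign this residue to $a$. Since $\pi$ kills $C$,
the assignment satisfies every literal of $\neg C$.

Let $z$ be a ground parity atom with atoms $x_1,\ldots,x_j$, and let $\pi'$ be a good extension of $\pi$
to the support of $z$. Group the atoms $x_i$ by their named arguments and by the type of their tuple
of points over $\dom\pi'$. By (T2), each group corresponds to an equally large group of atoms of
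$\pi'(z)$. For each member $x_i$ of a group, $e_{\pi'}(x_i)$ is the fraction of true atoms in the
corresponding group. Hence $\sum_ie_{\pi'}(x_i)$ is the number of atoms of $\pi'(z)$ that are true in
$M$. Also, $e_{\pi'}(z)$ is the value of $\pi'(z)$ in $M$. Thus $e_{\pi'}$ satisfies the equation of $z$
modulo 2. By (T2), $e_\pi$ is the average of $e_{\pi'}$ over an odd number of maps $\pi'$. So $e_\pi$
satisfies the equation as well. \qed
\end{proof}

\begin{proof}[of Proposition \ref{p-par}]
For $F'_2$, making $\mathit{ch}$ true exactly on the pairs $(u,0)$ gives a model of $P_\oplus$. For $F_2$,
choose for each edge $e$ a point $y$ whose function has value 1 on $e$, and add the equations that
(Par2) asserts for these pairs $e,y$. In the sum, the atom $\mathit{ch}((u,f))$ has coefficient
$\sum_{e\ni u}f(e)$, which is the charge of $u$. So the sum says that $\mathit{ch}$ holds for an even
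number of points in the cloud of $u_0$, contrary to (Par1). One clause from Gaussian elimination and
$O(n)$ unit clauses thus give a refutation. The lower bound follows from Lemma \ref{l-flow} and Theorem
\ref{t-main}. \qed
\end{proof}

\end{document}
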